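# ONE INTERACTION DECIDES: AN EXPONENTIAL SEPARATION BETWEEN MINI-BATCH AND SEQUENTIAL TEST-TIME LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chunked test-time training (TTT) ignores the effect of a chunk's earlier updates on its later gradients. For two-layer fast weights this effect consists of four layer-wise interactions, and the recent `FF-TTT` layer restores the two that act on the output layer. Measured as a distance between weight trajectories, the omission is a second-order term. We show that it can raise the context length needed for learning from polynomial to exponential. Our context consists of short random walks on $\{\pm1\}^d$ labelled by an unknown noisy parity, and the fast-weight network has a sinusoidal activation. Switching each interaction on or off gives sixteen update rules. With one neuron and common small step sizes, the eight rules that contain $\mathcal A_{12}$, the effect of output-layer writes on first-layer gradients, learn every parity from polynomially many tokens. The other eight gain almost nothing over the zero predictor for $e^{\Omega(d)}$ tokens, already at chunk size two. For mini-batch TTT and `FF-TTT`, a superpolynomial lower bound survives wide networks, adaptive step sizes below a mild cap, and an arbitrary output-layer update. Conversely, a chunk-parallel rule containing $\mathcal A_{12}$ finds the hidden feature in a single chunk of $\mathcal O(d^3)$ tokens.

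## 1 INTRODUCTION

A TTT layer remembers its context by fitting a small network to it (Sun et al., 2025). The reason to give this network a hidden layer is that it can then learn features from the context. Token-by-token training is slow, so implementations compute all gradients in a chunk from the weights that entered the chunk (Sun et al., 2025; Zhang et al., 2026).

Anonymous (2026) identify the leading error of this approximation and split it into four interactions $\mathcal A_{\alpha\beta}$. Their layer, `FF-TTT`, restores $\mathcal A_{21}$ and $\mathcal A_{22}$ and omits $\mathcal A_{11}$ and $\mathcal A_{12}$. Its guarantee concerns the distance to the sequential weights. Such a guarantee cannot say which interaction is worth restoring, because two different trajectories may learn equally well. We therefore pose the question in terms of learning. *RQ: Is there something that sequential TTT learns efficiently and mini-batch TTT does not, and which interaction is responsible?*

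We exhibit such a task and classify every combination of the four interactions on it. The mechanism needs correlated neighboring tokens. The output layer briefly stores the recent values, so a first-layer gradient that passes through it compares the current token with its predecessors. This comparison is informative even where the population gradient is exponentially small. It is exactly the interaction $\mathcal A_{12}$. Without it, the first layer diffuses, and in high dimension diffusion keeps it away from the solution.

Our contributions are:

- **A dichotomy.** On one network, stream and choice of step sizes, an update rule learns from polynomially many tokens if it contains $\mathcal A_{12}$, and needs exponentially many otherwise (Theorem 3.2).
- **A lower bound for every output-layer correction.** If first-layer gradients are taken at the chunk entrance, neither width nor a better output layer closes the gap, even if the output layer knows the target. The bound concerns exact gradients, with no injected noise or rounding (Theorem 4.2).
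- **Compatibility with parallelism.** With $\mathcal A_{12}$ and a unit output step size, one chunk suffices to learn the feature (Theorem 4.3).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Test-Time Training

Token $t$ supplies a key $k_t$, a value $v_t$ and the loss $\ell_t=\frac12\|W_2\phi(W_1k_t)-v_t\|^2$. Let $g_{\alpha,t}$ be its gradient in layer $\alpha$ and $H_{\alpha\beta,t}$ its Hessian blocks, both at the chunk entrance. With layer-wise step sizes $\eta_1,\eta_2$, the sequential update of layer $\alpha$ exceeds the mini-batch update, to second order, by $\sum_\beta\eta_\alpha\eta_\beta\mathcal A_{\alpha\beta}$, where (Anonymous, 2026)

$$\mathcal A_{\alpha\beta}=\sum_{\tau<t}H_{\alpha\beta,t}\,g_{\beta,\tau}.$$

**Effects of chunking.** For a linear memory, the sequential update has an exact chunkwise form (Yang et al., 2024). ParaTTT (Loo et al., 2026) approximates the sequential trajectory of a deep memory by fixed-point iteration. Li et al. (2026) prove that frozen gradients restrict how a memory can track permutations and counters. These results concern approximation and representation. To our knowledge, no earlier work separates mini-batch from sequential TTT exponentially in the number of tokens needed to learn.

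### 2.2 Learning from Correlated Examples

**Random walks.** Correlated examples reveal the Fourier spectrum of a Boolean function (Bshouty et al., 2005), and our task is easy for a purpose-built algorithm. The closest work on gradient methods is Cornacchia et al. (2026). They learn juntas from a random walk by layer-wise training with a temporal-difference loss, and observe experimentally that squared-loss SGD at batch size one can also succeed. Their lower bound for pointwise losses uses injected gradient noise, requires large batches, and is at most polynomial in the batch size. We use the ordinary squared loss, train both layers together, allow parities of any degree, and separate batch size one from batch size two.

**Related mechanisms.** Abbe et al. (2021) separate small from large batches using emulation networks and limited gradient precision. Reusing an example exposes statistics beyond label correlations (Dandi et al., 2024; Lee et al., 2024). In particular, Tsiolis et al. (2025) obtain this effect by taking a first-layer gradient after an output-layer step on the same example, which is the analogue of $\mathcal A_{12}$ for a repeated token. The symmetrization that turns an expected Hessian–gradient product into a gradient appears in Nichol et al. (2018). Barzilai & Shamir (2026) prove lower bounds for SGD on independent examples by showing that noise dominates the dynamics. Our lower bounds follow that idea, on a dependent stream from which the same network can learn.

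## 3 A DICHOTOMY FOR THE FOUR INTERACTIONS

### 3.1 Sixteen Update Rules

For $I\subseteq\{11,12,21,22\}$, *rule $I$* processes a chunk of $b$ tokens with entrance state $(W_{1,0},W_{2,0})$ by

$$W_{\alpha,t}=W_{\alpha,t-1}-\eta_\alpha\nabla_{W_\alpha}\ell_t\big(\widehat W^{\alpha}_{1},\widehat W^{\alpha}_{2}\big),\qquad 
\widehat W^\alpha_\beta=\begin{cases}W_{\beta,t-1},&\alpha\beta\in I,\\ W_{\beta,0},&\alpha\beta\notin I.\end{cases}\tag{1}$$

Thus $\alpha\beta\in I$ means that layer $\alpha$ sees the within-chunk updates of layer $\beta$. To second order, rule $I$ retains exactly the interactions indexed by $I$. Rule $\emptyset$ is mini-batch TTT, and the full set is sequential TTT. `FF-TTT` is rule $\{21,22\}$ with the feature shift linearized.

### 3.2 The Task

**Network.** We take scalar values, the activation $\phi(x)=\cos x+\sin x$, and

$$f(k)=\sum_{i=1}^m a_i h_{w_i}(k),\qquad h_w(k)=\phi(\langle w,k\rangle).$$

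The $w_i$ are the rows of $W_1$, and $W_2=a^\top$. For $S\subseteq[d]$, let $w^\star=\frac\pi2\mathbf 1_S$. On $\{\pm1\}^d$, the feature $\chi=h_{w^\star}$ is the parity $\prod_{j\in S}k_j$ up to a global sign.

**Context.** Fix $L\ge2$. The context is a sequence of independent *documents* of $L$ tokens each. The first key of a document is uniform on $\{\pm1\}^d$. Each later key resamples one uniformly chosen coordinate of its predecessor. Independently for each token, $v_t=\chi(k_t)$ with probability $(1+\mu)/2$ and $v_t=-\chi(k_t)$ otherwise, where $0<\mu\le1$.

**Error.** We test on a fresh uniform key and normalize so that the zero predictor has error one:

$$\mathcal E(f)=\mu^{-2}\,\mathbb E_k\big(f(k)-\mu\chi(k)\big)^2 .$$

We measure distance between rows by $D(u)=\sum_j\sin^2u_j$, applied to their difference $u$.

### 3.3 The Separation

**Assumption 3.1 (Initialization).** *The width is one and $a=0$. For the target accuracy $\varepsilon\in(0,1)$, the vector $u=w-w^\star$ satisfies $D(u)\ge d/8$, and each $u_j$ is at distance at least $\delta=\varepsilon/(2d)$ from $\frac\pi2+\pi\mathbb Z$.*

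The fixed choice $w=\frac\pi4\mathbf 1$ satisfies this for every $S$. A uniform $w\in[-\pi,\pi]^d$ satisfies it with probability at least $1-\varepsilon-e^{-d/4}$, by Hoeffding's inequality and a union bound.

**Theorem 3.2 ($\mathcal A_{12}$ decides learnability).** *There are $c,C>0$, depending only on $L$, such that the following holds for $d\ge C$, every $S$, and every chunk size $b$ divisible by $L$. Under Assumption 3.1, run rule $I$ with*

$$\eta_2=\eta,\qquad\eta_1=\eta^3,\qquad 0<\eta\le\big(\mu\varepsilon/(bd)\big)^{C}.$$

*(i) If $12\in I$, then with probability at least $1-e^{-d}$, the error after $\lceil\eta^{-5}\rceil$ chunks is at most $\varepsilon$.*

*(ii) If $12\notin I$, then with probability at least $1-e^{-cd}$, the error is at least $1-e^{-cd}$ at every chunk boundary within the first $e^{cd}$ tokens.*

The two parts are proved in Appendices A.3 and A.6. With the largest permitted $\eta$, part (i) uses $\mathrm{poly}(d,b,1/\mu,1/\varepsilon)$ tokens. The single stream with $L=2$ gives the separation for all even chunk sizes of polynomial size.

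**Where the signal comes from.** The correlation of $h_w$ with $\chi$ is $\prod_j\cos u_j$, so the population gradient in $w$ is exponentially small at initialization. For $L=b=2$ and $a=0$, however, Lemma A.1 gives

$$\mathbb E\,\mathcal A_{12}=\mathbb E\big[v_1h_w(k_1)\;v_2\nabla h_w(k_2)\big]=-\frac{\mu^2}{2d}\,\nabla D(u).\tag{2}$$

So $\mathcal A_{12}$ descends the distance to the target itself. The interaction $\mathcal A_{11}$ also has an informative mean. That mean scales like $\eta_1^2$, as does the diffusion of $w$, and it loses to diffusion near the target. The drift from $\mathcal A_{12}$ scales like $\eta_1\eta_2$ and wins once the first layer is slow enough.

## 4 CHUNK-LEVEL FEATURE MAPS

### 4.1 No Output-Layer Correction Replaces $\mathcal A_{12}$

Theorem 3.2 fixes the width and the step sizes. For designs that keep a mini-batch first layer, neither restriction is the cause of failure.

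**Definition 4.1 (Entrance rule).** At each chunk entrance, an *entrance rule* chooses the chunk length, output weights $a\in\mathbb R^m$ and row-wise step sizes $\gamma_i$. These may be arbitrary functions of the past and of $S$, subject to

$$|\gamma_ia_i|\,(1+\|a\|_1)\le\frac1{4L\sqrt d}\qquad\text{for all }i.\tag{3}$$

It then updates $w_i\leftarrow w_i-\gamma_i\sum_t\nabla_{w_i}\ell_t$, with all gradients evaluated at the entrance.

Mini-batch TTT and `FF-TTT` are entrance rules for as long as (3) holds. For bounded output weights, (3) allows $\eta_1$ of order $d^{-1/2}$. At that size, one token can already shift its own preactivation by order $\sqrt d$.

Let $\mathcal T$ be the span of the functions $h_{w_i}$ and $\partial_jh_{w_i}$, where $\partial_j$ differentiates in the $j$-th weight. It contains the network for every choice of output layer. It also contains every read that `FF-TTT` makes with transported queries in the following chunk. We say that a rule is *stuck for $N$ tokens* if, at every chunk boundary within the first $N$ tokens, all $f\in\mathcal T$ have $\mathcal E(f)\ge1-e^{-cd}$.

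**Theorem 4.2 (Entrance rules fail).** *There are $c,C>0$, depending only on $L$, such that the following holds for $d\ge C$. Put $w_0=w^\star$, and suppose that initially $D(w_i-w_l)\ge d/8$ for all $0\le l<i\le m$. In each case below, an entrance rule of width $m\le N$ is stuck for $N$ tokens with probability at least $1-C/N$.*

*(a) Chunks consist of whole documents, and $N=\lfloor e^{c\sqrt d}\rfloor$.*

*(b) Chunks consist of whole documents, $\mu<1$, and $\|a\|_1\le a_*$ at every entrance. Here $N=\lfloor e^{cd/\Lambda}\rfloor$ with $\Lambda=(1+a_*)^2/(1-\mu^2)$.*

*(c) As in (b), except that chunks may cut documents and have length at least $b$. The conclusion is then restricted to the first $cb/\Lambda$ chunks.*

The proof is in Appendix A.5. Independent uniform rows satisfy the initial condition with probability at least $1-m^2e^{-d/4}$.

A small mean gradient does not by itself imply this theorem. Two tokens that differ in coordinate $j$ carry direct evidence on whether $j\in S$, so the fluctuations of a chunk gradient depend on the target. The proof shows that these fluctuations cannot steer the rows toward it.

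### 4.2 Recovering $\mathcal A_{12}$ in Parallel

Rule $\{12,22\}$ keeps the features fixed within a chunk, and it is chunk-parallel for any two-layer MLP. Stack the keys, values, features and activation derivatives as columns of $K,V,\Phi,J$, and let $\mathcal U$ keep the strict upper triangle. If $\hat r_t$ denotes the running residual, then $W_{2,t-1}=W_2-\eta_2\sum_{\tau<t}\hat r_\tau h_\tau^\top$. Substitution gives

$$\hat R\,\big(\mathrm{Id}+\eta_2\,\mathcal U(\Phi^\top\Phi)\big)=W_2\Phi-V,\qquad 
W_1^+=W_1-\eta_1\Big\{J\odot\big(W_2^\top\hat R-\eta_2\Phi\,\mathcal U(\hat R^\top\hat R)\big)\Big\}K^\top .$$

This is one WY solve followed by one causal linear-attention pass. The computation is known: apart from decay and damping, it is the first sweep of ParaTTT (Loo et al., 2026). What we add is a learning guarantee, which holds far outside the small-step regime.

**Theorem 4.3 (One chunk suffices).** *Let $d$ be even and $b\ge2$. Start one neuron at $a=0$, $w=\frac\pi4\mathbf 1$, and run rule $\{12,22\}$ on one chunk with $\eta_2=1$. There is a step size $\eta_1$, independent of $S$, for which the resulting row $w^+$ satisfies*

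$$\mathbb E\,\mathcal E(\mu h_{w^+})\le\frac{Cd^3}{\mu^4b}$$

*for every $S$, where $C$ depends only on $L$.*

The proof is in Appendix A.7.

## 5 DISCUSSION

**Order of accuracy does not predict learning.** In Theorem 3.2, $b\eta$ is tiny, so second-order expansions are accurate. Rule $\{11,21,22\}$ recovers three interactions and fails. Rule $\{12\}$ recovers one and succeeds. This does not conflict with the gains reported for feature transport, which improves how the output layer uses the current features. Our results concern whether useful features are found.

**Chunk boundaries.** When a boundary cuts a document, the entrance weights are correlated with the next few tokens, and some of the signal in (2) can leak through. Theorem 4.2(c) limits this leak. For fixed $\mu<1$, bounded output weights and polynomial $b\gg d^3$, rule $\{12,22\}$ finds the feature in one chunk. An entrance rule needs $\Omega(b)$ chunks wherever it places its boundaries.

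## 6 CONCLUSION

The interaction that mini-batching removes can be worth an exponential factor in context length. On noisy parities over short random walks, $\mathcal A_{12}$ is necessary and sufficient among the four layer-wise interactions, and it can be computed in parallel. Whether the same dichotomy holds for SwiGLU fast weights remains open.

## A THEORETICAL RESULTS AND PROOFS

**Conventions.** The constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $L$ and may change between occurrences. The dimension $d$ is large. We write $\|\cdot\|$ for the Euclidean norm, while $\mathcal O(\cdot)$ bounds on vectors are coordinatewise. In the proof of Theorem 3.2, we take the exponent in the bound on $\eta$ large enough that each fixed positive power of $\eta$ absorbs the polynomial factors in $b,d,1/\mu,1/\varepsilon$ that appear.

### A.1 Correlations

Let $\kappa(u)=\prod_j\cos u_j$, so that $|\kappa(u)|\le e^{-D(u)/2}$. The identities $\phi(x)\phi(y)=\cos(x-y)+\sin(x+y)$ and $\phi(x\pm\frac\pi2)=\pm\phi'(x)$ give

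$$\mathbb E_k\,h_wh_{w'}=\kappa(w-w'),\qquad \partial_jh_w=h_{w+\frac\pi2e_j}.\tag{4}$$

For one neuron, put $u=w-w^\star$ and

$$x_t(w)=v_th_w(k_t),\qquad y_t(w)=h_w(k_t)^2,\qquad \rho(w)=\mathbb E\,x_t=\mu\kappa(u).$$

Then $\mathbb E\,y_t=1$ for all $w$, and

$$-\partial_a\ell_t=x_t-ay_t,\qquad-\nabla_w\ell_t=a\nabla x_t-\tfrac12a^2\nabla y_t,\qquad \mathcal E(ah_w)=\frac{(a-\rho)^2}{\mu^2}+1-\kappa(u)^2.\tag{5}$$

All partial derivatives of $x_t,y_t,\rho$ of order at most three are $\mathcal O(1)$. Those of order at most two are therefore $\mathcal O(d)$-Lipschitz in the sup norm.

**Lemma A.1 (Autocorrelation).** *Let $\tau<t$. If the two tokens lie in different documents, then $\mathbb E\,x_\tau x_t=\rho^2$. Otherwise $\mathbb E\,x_\tau x_t=\mu^2R_{t-\tau}(u)$, where*

$$\partial_jR_n(u)=-\beta_{n,j}(u)\sin2u_j,\qquad 0\le\beta_{n,j}\le n/d,\qquad\beta_{1,j}=1/d .$$

*In both cases $\mathbb E[x_\tau\,\partial_jx_t]=\frac12\partial_j\mathbb E[x_\tau x_t]$.*

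*Proof.* Expand $e^{\mathrm i\langle w,k\rangle}=\prod_j(\cos w_j+\mathrm ik_j\sin w_j)$ and add its real and imaginary parts. The coefficient of $\prod_{j\in B}k_j$ in $h_w$ is $\pm\prod_{j\in B}\sin w_j\prod_{j\notin B}\cos w_j$. Multiplying by $\chi$ exchanges sine and cosine on $S$. So the squared coefficients of $\chi h_w$ are the law of a random set $B$ that contains each $j$ independently with probability $\sin^2u_j$.

The transition operator of the walk multiplies $\prod_{j\in B}k_j$ by $1-|B|/d$. Hence $R_n=\mathbb E(1-|B|/d)^n$. This is affine in $\sin^2u_j$. Its slope is the mean effect of adding $j$ to $B$, which lies in $[-n/d,0]$ and equals $-1/d$ for $n=1$.

The walk is stationary and reversible, so tokens $\tau$ and $t$ are exchangeable. The product rule then gives the last claim. □

### A.2 One Neuron with Small Steps

We now work in the setting of Theorem 3.2. Consider a chunk with entrance state $(a,w)$ and $|a|\le2$. Under any rule, induction over the tokens shows that the output weight stays within $\mathcal O(\eta b)$ of $a$ and the row within $\mathcal O(\eta_1b)$ of $w$. Evaluate $x_t,y_t$ at $w$. By (5), the output weight after $t$ tokens is

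$$a+\eta\sum_{\tau\le t}(x_\tau-ay_\tau)+\mathcal O(\eta^2b^2).\tag{6}$$

If $12\in I$, inserting (6) in the first-layer gradient gives

$$w^+-w=\eta_1\sum_t\big(a\nabla x_t-\tfrac12a^2\nabla y_t\big)+\eta_1\eta\sum_{\tau<t}x_\tau\nabla x_t+\mathcal O\big(\eta_1\eta b^2(|a|+\eta bd)\big).\tag{7}$$

The remainder includes the possible effect $\mathcal O(\eta_1^2b^2d)$ of having $11\in I$. Since $L$ divides $b$, each chunk is independent of its entrance state.

**Lemma A.2 (Tracking).** *Let $(a_n,w_n)$ be the state after $n$ chunks under any rule. With probability at least $1-2N\exp(-\eta^{-1/3})$, for all $n\le N$,*

$$\big|a_n-\big(1-(1-\eta b)^n\big)\rho(w_n)\big|\le\eta^{1/4}.$$

*Proof.* Let $z_n$ be the expression inside the absolute value, so $z_0=0$. A chunk changes $\rho$ by $\mathcal O(\eta_1bd)$. While $|a_n|\le2$, (6) therefore gives

$$z_{n+1}=(1-\eta b)z_n+\zeta_n+\mathcal O(\eta^2b^2),$$

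where the $\zeta_n=\mathcal O(\eta b)$ are martingale differences. Set $\zeta_n=0$ from the first time that $|a_n|>2$. Up to and including that time,

$$z_n=\sum_{i<n}(1-\eta b)^{n-1-i}\zeta_i+\mathcal O(\eta b).$$

By Azuma's inequality, the sum exceeds $\eta^{1/4}/2$ in absolute value with probability at most $2\exp(-c\eta^{-1/2}/b)$. Take a union bound over $n$. On the remaining event $|a_n|\le1+\eta^{1/4}$, so the threshold $2$ is never crossed. □

### A.3 Proof of Theorem 3.2(i)

Let $N=\lceil\eta^{-5}\rceil$ and $\Psi=\frac12\sum_{\tau<t\le b}\mathbb E\,x_\tau x_t$.

*Corrected drift.* Following the perturbed test function method (Kushner & Yin, 2003), define

$$\tilde u=u+(\eta_1/\eta)\,a\nabla\rho(w).$$

For $|a|\le2$, this differs from $u$ by at most $2\eta^2$ in each coordinate. Suppose that $|a|\le|\rho|+\eta^{1/4}$, as Lemma A.2 ensures. By (6), the mean change of coordinate $j$ of the correction over one chunk is

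$$\eta_1b(\rho-a)\partial_j\rho+\mathcal O\big(\eta_1\eta b^2|\partial_j\rho|+\eta_1^2bd/\eta\big).$$

Add the mean of (7), using Lemma A.1 and $\mathbb E\nabla y_t=0$. The terms $\pm\eta_1ba\,\partial_j\rho$ cancel, which leaves

$$\frac{\mathbb E[\tilde u_j^+-\tilde u_j]}{\eta_1}=b\rho\,\partial_j\rho+\eta\,\partial_j\Psi+\mathcal O\big(\eta b^2(|\rho|+|\partial_j\rho|+\eta^{1/4})\big).\tag{8}$$

*Sign of the drift.* Put $P=\mu\prod_{j'\ne j}|\cos u_{j'}|$. Then $|\rho|,|\partial_j\rho|\le P$ and $\rho\,\partial_j\rho=-\frac12P^2\sin2u_j$. By Lemma A.1, every summand of $\partial_j\Psi$ is a nonpositive multiple of $\sin2u_j$. The pair $(\tau,t)=(1,2)$ alone contributes $-\mu^2\sin(2u_j)/(2d)$.

On $\mathcal I=[\delta/2,\,\pi/2-\delta/2]$ we have $\sin2u_j\ge\delta/2$. For $u_j\in\mathcal I$, the right side of (8) is thus at most

$$-\frac{b\delta}4P^2+C\eta b^2P+C\eta^{5/4}b^2-\frac{\eta\mu^2\delta}{4d}\;\le\; \frac{C\eta^2b^3}\delta+C\eta^{5/4}b^2-\frac{\eta\mu^2\delta}{4d}\;\le\;-2\eta^2 .$$

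So the drift of $\tilde u_j$ is at most $-2\eta^5$ on $\mathcal I$. In the same way, it is at least $2\eta^5$ on $-\mathcal I$.

*Noise.* The martingale part of $\tilde u_j$, stopped when $|a|>2$, has increments $\mathcal O(\eta^3b)$. By the maximal Azuma inequality, it stays within $\eta^{1/4}$ of zero for $N$ chunks, except with probability $2\exp(-c\eta^{-1/2}/b^2)$. Together with Lemma A.2, all these events hold with probability at least $1-e^{-d}$.

*Conclusion.* On these events, if $u_j(n)\in\mathcal I$ for $n_1\le n<n_2\le N$, then

$$u_j(n_2)\le u_j(n_1)-2\eta^5(n_2-n_1)+\delta/8.\tag{9}$$

Also, one chunk moves $u_j$ by at most $\delta/8$. The drift estimates are $\pi$-periodic, so we may take $|u_j(0)|\le\pi/2-\delta$.

By (9), a stay in $\mathcal I$ that starts at time $0$ cannot exit at the top. It ends by time $N$, because $2\eta^5N\ge2$. Any later stay starts below $5\delta/8$ and remains below $\delta$. Hence $u_j(N)\le\delta$, and symmetrically $u_j(N)\ge-\delta$.

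Finally, Lemma A.2 gives $|a_N-\rho(w_N)|\le2\eta^{1/4}$. By (5), the error is at most $4\eta^{1/2}/\mu^2+d\delta^2\le\varepsilon$. □

### A.4 Diffusion Keeps Rows Apart

Let $s(k,v)$ be any function with $|s|\le1/(L\sqrt d)$. Write $\sigma^2=\mathbb E\,s^2$, and let $\xi=\sum_{t=1}^Ls(k_t,v_t)k_t$ be the displacement produced by one document.

**Lemma A.3 (One document).** *Let $D(u)\le d/(8L)$ and $\Delta=D(u+\xi)-D(u)$.*

*(a) For $\lambda=d^{-1/2}$,*
$$\mathbb E\,e^{-\lambda\Delta}\le1+L\sqrt d\,\|\mathbb E\,sk\|+Ce^{-\sqrt d/16}.$$

*(b) There is an absolute constant $c_0>0$ such that, if $\sup s^2\le\Lambda_0\sigma^2$ with $\Lambda_0\ge1$, then for $\lambda=c_0/\Lambda_0$,*
$$\mathbb E\,e^{-\lambda\Delta}\le1+L\sqrt d\,\|\mathbb E\,sk\|-\lambda dL\sigma^2/8.$$

*Proof.* Take $\lambda\le1/10$. Let $\theta=\nabla D(u)=(\sin2u_j)_j$, so that $\|\theta\|^2\le4D(u)\le d/(2L)$. Let $\omega=\sum_t|s(k_t,v_t)|$, so that $|\xi_j|\le\omega\le d^{-1/2}$. Taylor's theorem gives

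$$\sin^2(x+y)-\sin^2x\ge y\sin2x+\big(\tfrac34-2\sin^2x\big)y^2\qquad\text{for }|y|\le\tfrac38 .$$

Therefore $\Delta\ge Y+Q$, where $Y=\langle\theta,\xi\rangle$ and $Q=\frac34\|\xi\|^2-2D(u)\omega^2$. By convexity,

$$e^{-\lambda\Delta}\le\tfrac12e^{-2\lambda Y}+\tfrac12e^{-2\lambda Q}.$$

*Quadratic term.* The transition operator of the walk is positive semidefinite, and the label noise is independent across tokens. All cross terms in $\mathbb E\,\xi_j^2$ are therefore nonnegative, and $\mathbb E\|\xi\|^2\ge dL\sigma^2$. On the other hand,

$$2D(u)\,\mathbb E\,\omega^2\le2D(u)L^2\sigma^2\le dL\sigma^2/4 .$$

So $\mathbb E\,Q\ge\frac12\mathbb E\|\xi\|^2$. Both $\|\xi\|^2$ and $2D(u)\omega^2$ lie in $[0,1]$, which gives $\mathbb E\,Q^2\le\frac54\mathbb E\|\xi\|^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{-2\lambda Q}\le1-\lambda(1-5\lambda)\,\mathbb E\|\xi\|^2\le1-\lambda dL\sigma^2/2 .$$

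*Linear term.* Let $Z(k)=|\langle\theta,k\rangle|/\|\theta\|$, with $Z=0$ if $\theta=0$. Hoeffding's inequality gives $\Pr(Z>z)\le2e^{-z^2/2}$. Now $|Y|$ is at most the average of $L\|\theta\|\,|s|\,Z$ over the $L$ tokens, and $L\|\theta\|\,|s|\le\frac12$. Apply $e^x\le1+x+\frac12x^2e^{|x|}$, and then Jensen's inequality to $y\mapsto y^2e^{2\lambda y}$. This yields

$$\mathbb E\,e^{-2\lambda Y}\le1+2\lambda|\mathbb E\,Y|+\lambda^2dL\,\mathbb E\big[s^2Z^2e^{\lambda Z}\big].$$

*Combination.* Since $|\mathbb E\,Y|\le L\sqrt d\,\|\mathbb E\,sk\|$,

$$\mathbb E\,e^{-\lambda\Delta}\le1+L\sqrt d\,\|\mathbb E\,sk\|-\frac{\lambda dL}2\,\mathbb E\Big[s^2\big(\tfrac12-\lambda Z^2e^{\lambda Z}\big)\Big].$$

For (a), the last integrand is nonnegative when $Z^2\le1/(4\lambda)$. By Cauchy–Schwarz and $s^2\le1/(L^2d)$, the complementary event adds at most $Ce^{-1/(16\lambda)}$ to the bound.

For (b), $\mathbb E[s^2Z^2e^{\lambda Z}]\le\Lambda_0\sigma^2\,\mathbb E[Z^2e^Z]$. So the last expectation is at least $\sigma^2/4$ when $c_0$ is small. □

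From now on, $M=d/(32L^2)$. The next lemma is an exponential drift argument in the style of Hajek (1982).

**Lemma A.4 (Barrier).** *Let $(u_n)$ be adapted, with $\|u_{n+1}-u_n\|\le1$. Write $D_n=D(u_n)$ and assume $D_0\ge M$. Let $\nu$ be a stopping time, and let $(G_n)$ be predictable with $G_0=0$ and $|G_n|\le M/16$ for $n\le\nu$. Suppose that, whenever $n<\nu$ and $D_n\le M$,*

$$\mathbb E\big[e^{-\lambda(D_{n+1}-D_n)}\mid\mathcal F_n\big]\le e^{1/N+\lambda(G_{n+1}-G_n)}.\tag{10}$$

*Then $\Pr(D_{N\wedge\nu}\le M/2)\le e(N+1)e^{-\lambda M/8}$.*

*Proof.* Put $V_n=e^{-\lambda(D_n+G_n)}$. The function $\sqrt D$ is $1$-Lipschitz and $M\ge64$. So if $n<\nu$ and $D_n>M$, then $D_{n+1}\ge3M/4$ and $V_{n+1}\le e^{-11\lambda M/16}$. Together with (10), this gives

$$\mathbb E\,V_{(n+1)\wedge\nu}\le e^{1/N}\,\mathbb E\,V_{n\wedge\nu}+e^{-11\lambda M/16}.$$

Hence $\mathbb E\,V_{N\wedge\nu}\le e(N+1)e^{-11\lambda M/16}$. On the event in question $V_{N\wedge\nu}\ge e^{-9\lambda M/16}$, so Markov's inequality gives the claim. □

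### A.5 Proof of Theorem 4.2

Call a nonempty intersection of a chunk and a document a *piece*, and let $n$ count pieces. Follow each row through the partial sums of its chunk update. Let $\nu$ be the first $n$ at which some pair $0\le l<i\le m$ has $D(w_i-w_l)\le M/2$. In case (c), also stop after the allotted number of chunks.

A token moves row $i$ by $s_i(k,v)\,k$, where

$$s_i=\alpha_i\,(v-f(k))\,\phi'(\langle w_i,k\rangle),\qquad\alpha_i=\gamma_ia_i,\qquad\alpha_0=0,$$

and all quantities are taken at the chunk entrance. Fix a pair. Let $u_n$ be the difference of its running rows, and put $s=s_i-s_l$. By (3), $|s|\le1/(L\sqrt d)$, so a piece moves $u_n$ by at most $1$.

By (4), for $i\ge1$,

$$\mathbb E\,s_ik=\alpha_i\Big(\mu\nabla\kappa(w_i-w^\star)-\sum_{i'=1}^ma_{i'}\nabla\kappa(w_i-w_{i'})\Big).$$

The term $i'=i$ vanishes. Before $\nu$, every other gradient of $\kappa$ here has entries at most $e^{1-M/4}$ in absolute value. With (3), this gives $L\sqrt d\,\|\mathbb E\,sk\|\le\sqrt d\,e^{1-M/4}$.

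*Case (a).* Every piece is a document independent of the past. Lemma A.3(a) gives (10) with $G=0$ and $\lambda=d^{-1/2}$, provided $c$ is small.

*Case (b).* Write $s=(v-f(k))\,g(k)$. Since $\phi'(x)=\phi(-x)$, (4) gives

$$\mathbb E\,g^2=\alpha_i^2+\alpha_l^2-2\alpha_i\alpha_l\,\kappa(w_i-w_l)\ge\tfrac12(\alpha_i^2+\alpha_l^2)$$

before $\nu$, while $g^2\le4(\alpha_i^2+\alpha_l^2)$. Moreover $\mathbb E[(v-f)^2\mid k]\ge1-\mu^2$ and $(v-f)^2\le2(1+a_*)^2$. So Lemma A.3(b) applies with $\Lambda_0=16\Lambda$. It gives (10) with $G=0$ and $\lambda=c_0/\Lambda_0$.

*Case (c).* We may assume $b\ge4L$, since otherwise $cb/\Lambda<1$. A chunk contains $p\le2$ incomplete documents and $p'\ge b/(2L)$ complete ones. An incomplete document changes $D_n$ by at most

$$\Gamma=dL\sup|s|\le\min\big\{\sqrt d,\ dL\sigma\sqrt{\Lambda_0}\big\}.$$

Let $G$ increase by $\Gamma$ on each incomplete document. Let it decrease by $\min\{dL\sigma^2/8,\ p\Gamma/p'\}$ on each complete one. These amounts are known at the chunk entrance. Inequality (10) holds pathwise on incomplete documents, and by Lemma A.3(b) on complete ones.

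Within a chunk, $G$ stays within $2\sqrt d$ of its entrance value. Its net change over the chunk is nonnegative and at most

$$\max_{\sigma\ge0}\Big(2dL\sigma\sqrt{\Lambda_0}-\frac{bd\sigma^2}{16}\Big)=\frac{16dL^2\Lambda_0}b .$$

Thus $|G|\le M/16$ during the first $cb/\Lambda$ chunks, for small $c$.

*Conclusion.* In each case, choose $c$ small enough that $N^4\le e^{\lambda M/8}$. Apply Lemma A.4 and take a union bound over the pairs. With probability at least $1-C/N$, all pairs keep $D>M/2$ throughout the stated horizon.

On this event, consider the Gram matrix of $\chi$ and all the functions $h_{w_i},\partial_jh_{w_i}$ at a chunk boundary. By (4), the functions belonging to one row are orthonormal. Shifting two coordinates changes $D$ by at most $2$, so all other off-diagonal entries are at most $e^{1-M/4}$ in absolute value. By Gershgorin's theorem, the least eigenvalue is at least

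$$1-m(d+1)e^{1-M/4}\ge1-e^{-cd}.$$

For $f\in\mathcal T$, the combination $f-\mu\chi$ has coefficient $-\mu$ on $\chi$. Hence $\mathcal E(f)\ge1-e^{-cd}$. □

### A.6 Proof of Theorem 3.2(ii)

Let $n$ count documents, let $u_n$ be the running row minus $w^\star$, and put $N=\lfloor e^{cd}\rfloor$. Stop at the first time $\nu$ at which either $D(u_n)\le M/2$, or a chunk begins with $|a|>d^{-2}$. When $D>M/2$ we have $|\rho|\le e^{-M/4}$. By Lemma A.2, outside an event of probability $e^{-d}$, a stop by time $N$ therefore implies $D(u_\nu)\le M/2$.

It remains to verify (10) with $G=0$ and a constant $\lambda$. Lemma A.4 and (5) then give $\mathcal E\ge1-e^{-M/2}$ with the required probability.

*Frozen part.* Consider a document before $\nu$ that starts at $u$ with $D(u)\le M$. Since $12\notin I$, its first-layer gradients use the entrance output weight $a$. Put $\alpha=\eta_1a$ and $F_t=x_t-\frac a2y_t$, so that token $t$ moves the row by $\alpha\nabla F_t$. Note that $|\alpha|\le d^{-3}$.

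Let $\bar w$ be the row at the chunk entrance if $11\notin I$, and the row at the start of the document if $11\in I$. The frozen displacement $\xi=\alpha\sum_t\nabla F_t(\bar w)$ has the form of Lemma A.3, with

$$s=\alpha\,\big(v-ah_{\bar w}(k)\big)\,\phi'(\langle\bar w,k\rangle).$$

Since $|a|\le d^{-2}$, we have $\sigma^2\ge\alpha^2/2$ and $s^2\le4\alpha^2$. Also $\mathbb E\,sk=\alpha\nabla\rho(\bar w)$ has entries at most $e^{1-M/4}$ in absolute value. For $\lambda=c_0/8$ and small $c$, Lemma A.3(b) gives

$$\mathbb E\,e^{-\lambda\Delta}\le1+1/N-\lambda dL\alpha^2/16.\tag{11}$$

If $11\notin I$, then $\xi$ is the true displacement and we are done.

*The interaction $\mathcal A_{11}$.* If $11\in I$, Taylor expansion at $\bar w$ shows that the true displacement is $\xi+\xi'$, where

$$\xi'_j=\alpha^2\sum_{\tau<t\le L}\sum_{j'}\partial_{j'}F_\tau\;\partial_j\partial_{j'}F_t+\mathcal O(|\alpha|^3d^2).$$

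Replacing $F$ by $x$ costs $\mathcal O(\alpha^2|a|d)=\mathcal O(\alpha^2/d)$. By (4), $\partial_{j'}x_t(w)=x_t(w+\frac\pi2e_{j'})$. Lemma A.1 at this shifted point gives

$$\big|\mathbb E[\partial_{j'}x_\tau\;\partial_j\partial_{j'}x_t]\big|\le\frac L{2d}\,|\theta_j|,\qquad\theta_j=\sin2u_j .$$

Hence $|\mathbb E\,\xi'_j|\le\frac14\alpha^2L^3|\theta_j|+\mathcal O(\alpha^2/d)$.

Let $\Delta'=D(u+\xi+\xi')-D(u+\xi)$. Then $\Delta'=\langle\theta,\xi'\rangle+\mathcal O(|\alpha|^3d^2)$. Since $\|\theta\|^2\le4M$,

$$\mathbb E\,\Delta'\ge-\alpha^2\big(L^3M+C\big)=-\alpha^2\big(dL/32+C\big).$$

Pathwise, $\Delta=\mathcal O(|\alpha|d)$ and $\Delta'=\mathcal O(\alpha^2d^2)$. Consequently

$$e^{-\lambda(\Delta+\Delta')}=e^{-\lambda\Delta}-\lambda\Delta'+\mathcal O(|\alpha|^3d^3).$$

Taking expectations and using (11), for large $d$,

$$\mathbb E\,e^{-\lambda(\Delta+\Delta')}\le1+1/N-\alpha^2\big(\lambda dL/32-C\big)\le1+1/N .$$

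This is (10). □

### A.7 Proof of Theorem 4.3

For even $d$ and $w=\frac\pi4\mathbf 1$, we have $y_t=1+\sin(\frac\pi2\sum_jk_{t,j})=1$ on every token. With $\eta_2=1$, the output weight after token $t$ is therefore $x_t\in\{\pm1\}$. By (5),

$$w^+=w+\eta_1\sum_{t=2}^bX_t,\qquad X_t=x_{t-1}\nabla x_t-\tfrac12\nabla y_t .$$

Each $u_j$ equals $\pm\pi/4$, so $\sin2u_j=4u_j/\pi$. Lemma A.1 gives $\mathbb E\,X_t=-\frac{2\mu^2}{\pi d}u$ when tokens $t-1$ and $t$ share a document. Otherwise $\mathbb E\,X_t=-\frac4\pi\mu^22^{-d}u$. At least $b/3$ consecutive pairs share a document. Thus $\sum_t\mathbb E\,X_t=-\Omega u$ for a scalar $\Omega\ge\mu^2b/(5d)$ that does not depend on $S$.

Choose $\eta_1=1/\Omega$. Then

$$u^+=w^+-w^\star=\Omega^{-1}\sum_t(X_t-\mathbb E\,X_t).$$

The coordinates of $X_t$ are bounded, and $X_\tau,X_t$ are independent when $|t-\tau|>L$. So $\mathbb E\|u^+\|^2\le Cbd/\Omega^2\le Cd^3/(\mu^4b)$. Finally, (4) gives

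$$\mathcal E(\mu h_{w^+})=2-2\,\mathbb E_k\cos\langle u^+,k\rangle\le\|u^+\|^2 .\qquad\square$$

## LIMITATIONS

The separation is proved for one activation and one family of streams, and we report no experiments. The polynomial in Theorem 3.2(i) has large degree. Rules that contain $\mathcal A_{11}$ but not $\mathcal A_{12}$ are excluded only at width one with small steps. Theorem 4.2 does not cover first-layer momentum, weight decay, normalization, or steps that violate (3). When chunks cut documents, the lower bound we prove is $\Omega(b)$ chunks and is not exponential.
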